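# The Price of Realizability Error in Regret-Robust RLHF with Grouped Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust regret optimization (DRRO) for RLHF, as formulated by Wang, Liu and Blanchet, has an exact solution on each prompt. Training, however, scores only $G$ of the $n$ responses to a prompt, and a policy class matches the promptwise optima only up to some error $\eta$. We ask how much $\eta$ must be amplified when prompts and computation are unlimited. We consider their promptwise objective with $\ell_1$ budget $\delta$, a finite policy class, and a black-box proxy reward in $[0,1]$. For $\delta\ge n$ and $2\le G\le n$, the optimal factor is $\Theta(1+\sqrt n/G)$ if the learner may return any policy. We also determine it up to constants for learners confined to the class. Their factor has the same order for $\delta\ge2n$ and rises to $\Theta(1+(n/G^2)^{2/3})$ at $\delta=n$. When $\max\{\delta,2\}<n-G-2$, no finite factor exists for either kind of learner, and learners confined to the class fail even at $\eta=0$. Value-robust DRO has factor one with a single rollout per prompt.

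## 1 Introduction

Reinforcement learning from human feedback (RLHF) optimizes a reward model that may be wrong. Wang, Liu and Blanchet (2026), henceforth WLB, respond by minimizing worst-case regret over a Wasserstein ball of rewards. When policies are unrestricted, their problem separates across prompts. With the $\ell_1$ transport cost, each piece is solved by water-filling.

Two approximations lie between this solution and a trained model. First, the model cannot represent every promptwise optimum. WLB's Remark 3.2 argues informally that training should then track these optima as closely as the parameterization permits. Second, the objective contains a maximum over all responses, of which training sees a small group. WLB smooth the maximum and estimate the resulting bonus by importance sampling.

One might hope that a large supply of prompts makes up for small groups, as it does for the nominal objective. Failing that, one might hope for an oracle inequality: if some policy in the class is within $\eta$ of the promptwise optimum, training ends within $A\eta$. We determine the best possible $A$ over all algorithms, up to constants, for $G\ge2$ and budgets outside a narrow range.

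The natural starting point is approximate inclusion–exclusion (Linial and Nisan, 1990). Intersections of at most $G$ among $n$ events determine the probability of their union only up to a factor of order $1+n/G^2$. This estimation factor does not give the price of optimizing DRRO. For large budgets the price is polynomially smaller, because two good policies can differ substantially on only a few responses. For small budgets it is infinite, because responses outside the optimal policy's support can set its water level.

**Contributions.** All results concern the promptwise $\ell_1$ objective or its smoothing, finite policy classes, and black-box rewards in $[0,1]$.

1. **Large budgets.** For $\delta\ge n$ and $2\le G\le n$, we prove matching bounds on the factor, both for learners confined to the class and for unrestricted learners (Theorem 3.1).
2. **Small budgets.** For $\max\{\delta,2\}<n-G-2$, both factors are infinite (Theorem 3.2).
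3. **Additive guarantees.** We identify the group sizes that let a learner confined to the class approach its best policy, for the exact and smoothed objectives (Propositions 4.3 and 4.4).
4. **DRO comparison.** The obstruction is absent for worst-case value, and for regret against comparators from the class (Proposition 5.1).

Section 2 gives the model, Section 3 the main theorems, Section 4 the learners, and Section 5 the comparison with DRO. The appendices contain the literature review and the proofs.

## 2 DRRO with Grouped Rollouts

Each prompt $x$ has $n$ responses and a proxy-reward vector $\hat r(x)\in[0,1]^n$. A policy assigns to each prompt a point of the simplex $\Delta_n$. Fix a budget $\delta>0$. For $\zeta\in\Delta_n$ and $r\in[0,1]^n$, let $u=r-\delta\zeta$ be the vector of uncovered rewards. By WLB's Proposition 3.3, the worst-case regret is

$$
\Psi(\zeta;r):=\max_{\|\Delta\|_1\le\delta}\ \max_{\beta\in\Delta_n}\langle\beta-\zeta,r+\Delta\rangle=\delta+\max_i u_i-\langle\zeta,r\rangle .
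$$

Define the excess regret on one prompt, and its average over a prompt distribution $\mathcal D$:

$$
\operatorname{ex}(\zeta;r):=\Psi(\zeta;r)-\min_{\zeta'\in\Delta_n}\Psi(\zeta';r),\qquad
\mathcal E(\pi):=\mathbb E_{x\sim\mathcal D}\operatorname{ex}(\pi(x);\hat r(x)).
$$

Up to a constant, $\mathcal E$ is the decomposed objective of WLB's Proposition 3.1, from which their algorithm is derived. The *realizability error* of a finite class $\Pi$ is $\eta:=\min_{\pi\in\Pi}\mathcal E(\pi)$.

A *learner with group size* $G$ knows $\mathcal D$, $\Pi$ and $\delta$, and runs for $N$ rounds. In each round it receives an independent prompt from $\mathcal D$ and sees the exact proxy rewards of at most $G$ responses. It may choose them adaptively and at random, by any rule. It then returns a policy $\hat\pi$. The learner is *proper* if $\hat\pi\in\Pi$, and *unrestricted* if any output is allowed. WLB's algorithm is a learner in this sense for every temperature, proposal distribution and budget schedule.

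**Definition 2.1 (Price of realizability error).** Fix $n,G,\delta$. A pair $A,B\ge0$ is *attainable* if, for every $K$ and $\epsilon>0$, some learner with finitely many rounds satisfies

$$
\mathbb E\,\mathcal E(\hat\pi)\le A\eta+B+\epsilon
$$

for all finite prompt sets, all $\mathcal D$ and $\hat r$, and all classes with $|\Pi|\le K$. Let $A_{\rm prop}$ and $A_{\rm any}$ be the infima of $A$ such that $(A,0)$ is attainable by proper and by unrestricted learners, with $\inf\emptyset=\infty$.

The number of rounds may depend arbitrarily on $n,G,\delta,K$ and $\epsilon$. A lower bound therefore describes a loss that more prompts cannot remove.

## 3 Price of Realizability Error

### 3.1 Large Budgets

For $\delta\ge n$, put

$$
H:=\frac n{G^2},\qquad \gamma:=1-\frac n\delta,\qquad \Phi:=\min\Big\{\sqrt{H/\gamma},\ H^{2/3}\Big\},
$$

with $\Phi=H^{2/3}$ when $\gamma=0$.

**Theorem 3.1 (Optimal amplification).** *Let $2\le G\le n$ and $\delta\ge n$. Then*

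$$
\max\Big\{1,\frac{\Phi}{100}\Big\}\le A_{\rm prop}\le 8+6\Phi,
\qquad
\max\Big\{1,\frac{\sqrt H}{100}\Big\}\le A_{\rm any}\le 2+6\sqrt H .
$$

Both factors have order $1+\sqrt n/G$ once $\delta\ge2n$. At $\delta=n$, properness costs a further factor of order $H^{1/6}$ for large $H$.

The lower bound on $A_{\rm any}$ comes from instances with $\eta=O(G/\sqrt n)$ on which every learner has constant expected excess regret. Every policy in the class has probabilities in $[\frac1{2n},\frac3{2n}]$, so poor coverage plays no role.

### 3.2 Small Budgets

**Theorem 3.2 (No finite factor).** *Let $G\ge1$ and $\max\{\delta,2\}<n-G-2$.*

1. *$A_{\rm any}=A_{\rm prop}=\infty$.*
2. *There is $B_0>0$ such that every properly attainable pair has $B\ge B_0$. This is witnessed by two-policy classes with $\eta=0$. If $n\ge8(\delta+2)G^2+2$, one may take $B_0=\min\{\delta,2\}/24$.*

For example, take $\delta=1$ and a class of two policies, one of which is exactly optimal on every prompt. A proper learner cannot guarantee vanishing excess regret, even if it scores all but five responses to each prompt.

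### 3.3 Interpreting the Transition

When $\delta\ge n$, water-filling equalizes all uncovered rewards and leaves no leftover mass. Raising the hedge on a fraction $\alpha$ of the responses then costs at least

$$
\mu(\alpha):=\alpha\max\{\gamma,\alpha\}
$$

per unit of reward covered. The need for this hedge can be concealed from groups of size $G$ by altering a fraction of order $1/(\alpha H)$ of the prompts. For $H\ge1$, these two costs balance at

$$
\alpha_0:=\frac\Phi H=\min\{(\gamma H)^{-1/2},H^{-1/3}\}\le1,\qquad \mu(\alpha_0)=\frac1\Phi. \tag{3.1}
$$

The identity follows by considering $\gamma\ge H^{-1/3}$ and $\gamma<H^{-1/3}$ separately. Below the threshold, the top response can hold leftover mass. Hedging a nearly tied response then costs almost nothing, and the balance disappears.

WLB use the scaled budget $\tilde\delta=(G/n)\delta$. In those units, the transition lies near $G$ times the range of the proxy reward.

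## 4 Algorithms for Grouped Rollouts

### 4.1 From Excess Regret to Local Statistics

Write $\bar r=\frac1n\sum_i r_i$.

**Lemma 4.1 (Excess regret for large budgets).** *Let $\delta\ge n$. The vectors*

$$
\zeta^\star_i(r)=\frac1n+\frac{r_i-\bar r}\delta,\qquad \sigma_i(r)=\frac1n-\frac{r_i-\bar r}\delta
$$

*lie in $\Delta_n$, the policy $\zeta^\star(r)$ is optimal, and*

$$
\operatorname{ex}(\zeta;r)=\max_iu_i-\langle\sigma(r),u\rangle .
$$

*Moreover, $\sum_{i\in S}\sigma_i(r)\ge\mu(|S|/n)$ for every $S\subseteq[n]$.*

Call a function of $r$ *$G$-local* if it is a sum $\sum_{|U|=G}\phi_U(r_U)$ of known bounded terms. Scoring a uniformly random $G$-set $U$ gives the bounded unbiased estimate $\binom nG\phi_U(r_U)$. The mean of a $G$-local function can therefore be learned to any accuracy.

Let $d=G-1\ge1$ and let $T_d$ be the Chebyshev polynomial. Following Linial and Nisan, define

$$
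q_m(k):=\frac{T_d(1+2/m)-T_d(1+2(1-k)/m)}{T_d(1+2/m)+1}.
$$

For a fixed $\sigma\in\Delta_n$ and a nonempty $S\subseteq[n]$, put $v_i=u_i-\langle\sigma,u\rangle$, $f=\max_iv_i$, and

$$
a=\sum_{i,j}\sigma_i\sigma_j(u_i-u_j)_+,\qquad
b_S=\sum_j\sigma_j\int_0^\infty q_{|S|}\big(\#\{i\in S:u_i>u_j+s\}\big)\,ds .
$$

**Lemma 4.2 (Local certificates).** *The functions $a$ and $b_S$ are $G$-local and take values in $[0,f]$. If primes denote the same quantities for a second policy, then*

$$
\max_{i\in S}v_i\le\Big(1+\frac{|S|}{d^2}\Big)b_S,\qquad \sum_i\sigma_i(v_i-v_i')_+\le a+f'. \tag{4.1}
$$

Taking $S=[n]$ gives only a factor of order $1+H$. The second inequality lets us apply the first to a much smaller set.

### 4.2 Proper and Unrestricted Learners

Both learners split the prompts into cells on which every policy in $\Pi$ is nearly constant. In each cell they form an estimate $\tilde r\in[0,1]^n$ of the mean reward vector and set $\sigma=\sigma(\tilde r)$.

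**Proper learner.** Let $m=\lceil\Phi G^2\rceil$ if $H>1$, and $m=n$ otherwise. Let $S_{\pi,\pi'}(x)$ consist of the $m$ responses with the largest $\pi_i'(x)-\pi_i(x)$. Return the policy in $\Pi$ that minimizes an estimate of

$$
L(\pi)=\max\Big\{\mathbb E\,a(\pi),\ \max_{\pi'\in\Pi}\mathbb E\,b_{S_{\pi,\pi'}}(\pi)\Big\}.
$$

**Unrestricted learner.** Treat each cell separately.

1. Among the values of $\Pi$ on the cell, choose $\zeta$ to minimize a nonnegative estimate of $L(\zeta)=\max\{\mathbb E\,a,\max_S\mathbb E\,b_S\}$. Call the estimated minimum $\ell$.
2. Add a hedge: set $z=\delta\zeta+\theta$, where $\theta_i=\ell/(d\sqrt n\,\sigma_i)$.
3. Truncate the coordinates of $z$ at $1+\min_iz_i$. Add a common constant so that they sum to $\delta$, and return $z/\delta$.

These learners establish the statistical limits. We do not claim that they are practical for large $n$.

### 4.3 Additive Guarantees

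Let $B_{\rm prop}$ be the infimum of $B$ such that $(1,B)$ is properly attainable. Define

$$
\operatorname{err}_G(n):=\min_{\deg q\le G}\ \max_{k\in\{0,\dots,n\}}|q(k)-\mathbf 1\{k>0\}| .
$$

**Proposition 4.3 (Exact objective).** *For $n\ge3$, $1\le G\le n$ and every $\delta>0$,*

$$
\tfrac14\min\{\delta,2\}\operatorname{err}_G(n-2)\le B_{\rm prop}\le\min\{4\delta,2\}\operatorname{err}_G(n).
$$

For $2^{-n}\le\epsilon\le1/3$, the least $G$ with $\operatorname{err}_G(n)\le\epsilon$ is $\Theta(\sqrt{n\log(1/\epsilon)})$ (Buhrman et al., 1999; de Wolf, 2008). Hence, for $2^{2-n}\le\epsilon\le1/12$, groups of this order are necessary and sufficient for additive error $\epsilon\min\{\delta,1\}$.

WLB's smoothed objective replaces $\max_iu_i$ by $\tau\log\sum_ie^{u_i/\tau}$. Let $B_\tau(G)$ be the supremum, over $n\ge G$ and $\delta>0$, of $B_{\rm prop}$ for that objective.

**Proposition 4.4 (Smoothed objective).** *Let $\lambda=\tanh\frac1{4\tau}$ and $\Sigma(k)=\sum_{l>k}\lambda^l/l$. For $\tau>0$ and $G\ge1$,*

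$$
\tfrac14\tau\,\Sigma(2G)\le B_\tau(G)\le4\tau\,\Sigma(G).
$$

As $\tau\to0$ we have $1-\lambda\sim2e^{-1/(2\tau)}$. Thus $B_\tau(G)=O(\tau)$ exactly when $G=\Omega(e^{1/(2\tau)})$. The per-prompt guarantee in WLB's Proposition 4.3 can call for order $e^{2/\tau}$ samples. For policy selection, pooling prompts reduces this to its fourth root, and no further.

## 5 Comparing DRO and DRRO

Worst-case value, and worst-case regret against comparators from $\Pi$, are respectively

$$
\mathbb E_x\big[\langle\pi,\hat r\rangle-\delta\|\pi\|_\infty\big]
\qquad\text{and}\qquad
\max_{\beta\in\Pi}\mathbb E_x\big[\langle\beta-\pi,\hat r\rangle+\delta\|\beta-\pi\|_\infty\big].
$$

**Proposition 5.1 (One rollout suffices).** *For either objective and every $\delta>0$, a proper learner with $G=1$ has expected suboptimality $O(n\sqrt{\log(2|\Pi|)/N})$ relative to the best policy in $\Pi$.*

The obstruction therefore comes from letting the comparator choose freely on each prompt. The same freedom makes the promptwise decomposition exact. Restricting the comparator removes the obstruction but changes the objective.

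## 6 Conclusion

For promptwise DRRO with black-box rewards, more prompts cannot replace larger groups. When $\delta\ge n$ and $G\ge2$, realizability error is amplified by the factors in Theorem 3.1. When $\max\{\delta,2\}<n-G-2$, no multiplicative guarantee holds.

We leave open the range $\delta<n\le\max\{\delta,2\}+G+2$ and the case $G=1$, $\delta\ge n$. Our hard instances let rewards vary arbitrarily across prompts, so a learner that can exploit structure in the reward model may do better.

## Appendix A: Literature Review

**Regret robustness.** The objective, its closed form and the water-filling optimizer, including $\zeta^\star$, are due to WLB. Fiechtner and Blanchet (2025) prove computational hardness for general Wasserstein DRRO. Our lower bounds are informational and concern a case that is easy once all rewards are known.

**Limited observations.** Walder and Karkhanis (2025) note that unbiased estimation of pass@$k$ needs $k$ rollouts. Singh and Singh (2026) show that, with fewer rollouts, it is generically not identified even from infinitely many tasks. Learning from a few coordinates per example goes back to Ben-David and Dichterman (1998), and Bullins et al. (2016) prove limits on the precision of linear prediction in that setting. Our main theorems measure the unavoidable loss relative to realizability error.

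**Polynomial methods.** The polynomial $q_m$ follows Linial and Nisan (1990). Kahn et al. (1996) treat the small-error regime, and arXiv:2612.23797 treats adaptive queries and model pool selection. Our use of Markov's inequality follows Nisan and Szegedy (1994). The duality between approximation and moment matching is standard (Bogdanov et al., 2016; Wu and Yang, 2016). Propositions 4.3 and 4.4 are direct applications of these methods.

**Optimal approximation factors.** Testing a candidate on sets defined by its competitors is the idea of Yatracos (1985). Bousquet et al. (2019) separate the optimal proper and improper factors in density estimation. Definition 2.1 asks the analogous question for DRRO.

## Appendix B: Proofs of Upper Bounds

For every $\sigma\in\Delta_n$, substituting $u=r-\delta\zeta$ gives

$$
\Psi(\zeta;r)=\delta+\big(\max_iu_i-\langle\sigma,u\rangle\big)+\langle\sigma,r\rangle-\langle\zeta,r+\delta\sigma\rangle. \tag{B.1}
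$$

**Proof of Lemma 4.1.** Both vectors sum to one. They are nonnegative because $|r_i-\bar r|\le1\le\delta/n$. The vector $r+\delta\sigma(r)$ is constant, so only the parenthesized term of (B.1) depends on $\zeta$. That term is nonnegative, and it vanishes at $\zeta^\star(r)$, where $u$ is constant.

Let $|S|=\alpha n$. Since $\bar r\ge\frac1n\sum_Sr_i$,

$$
\sum_S(r_i-\bar r)\le(1-\alpha)\sum_Sr_i\le(1-\alpha)\alpha n .
$$

Hence $\sum_S\sigma_i(r)\ge\alpha[1-(1-\gamma)(1-\alpha)]\ge\mu(\alpha)$. ∎

**Proof of Lemma 4.2.** We have $q_m(0)=0$. Since $|T_d|\le1$ on $[-1,1]$ and $T_d(1+2/m)\ge1+2d^2/m$,

$$
(1+m/d^2)^{-1}\le q_m(k)\le1\qquad(1\le k\le m).
$$

Let $D_S=\sum_j\sigma_j(\max_Su_i-u_j)_+$. The display gives $b_S\le D_S\le(1+|S|/d^2)b_S$. Also $(\max_Sv_i)_+\le D_S\le f$. This proves the bounds involving $b_S$.

By Jensen's inequality, $\sum_i\sigma_i(v_i)_+\le a\le f$. Because $\langle\sigma,v'\rangle=0$, we have $\sum_i\sigma_i(-v'_i)_+=\sum_i\sigma_i(v'_i)_+\le f'$. Adding these bounds proves the second inequality in (4.1).

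The function $a$ is a sum of terms in at most two coordinates. Writing $q_{|S|}(k)=\sum_{l=1}^dc_l\binom kl$ gives

$$
b_S=\sum_j\sigma_j\sum_{l=1}^dc_l\sum_{U\subseteq S,\,|U|=l}\big(\min_{i\in U}u_i-u_j\big)_+ ,
$$

and each term involves at most $d+1=G$ coordinates. ∎

**Proof of the upper bounds in Theorem 3.1.**

*Reduction to fixed weights.* Partition $\Delta_n$ into finitely many pieces of small diameter. Put two prompts in the same cell if every $\pi\in\Pi$ maps them to the same piece. The number of cells is bounded in terms of $n$, $K$ and the diameter.

Since $\operatorname{ex}$ is uniformly Lipschitz in $\zeta$, rounding each policy to a constant on each cell changes $\mathcal E$ by an arbitrarily small amount. We therefore assume that the policies are constant on cells. The proper learner runs on the rounded policies and returns the corresponding original.

On a cell, let $\xi=r-\mathbb Er$. Since $\sigma(\cdot)$ is affine, Lemma 4.1 gives, for any fixed $\zeta$,

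$$
\mathbb E\operatorname{ex}(\zeta;r)=\mathbb E\big[\max_iu_i-\langle\sigma(\mathbb Er),u\rangle\big]+\frac1\delta\,\mathbb E\sum_i(\xi_i-\bar\xi)^2 .
$$

The last term is nonnegative and does not depend on $\zeta$.

Use half the rounds to form the estimates $\tilde r$, and the rest to estimate the finitely many local means. Below, $o(1)$ denotes an error whose expected absolute value, averaged over cells, tends to zero as $N\to\infty$, uniformly over instances. Uniformity holds because all estimators are bounded, so a cell of mass $w$ contributes $O(\sqrt{w/N})$.

Let $F(\pi)=\mathbb Ef$, computed with $\sigma=\sigma(\tilde r)$. Then $\mathcal E(\pi)=F(\pi)+V+o(1)$ uniformly over policies constant on cells, where $V\ge0$ does not depend on $\pi$. It suffices to prove $F(\hat\pi)\le A\min_\Pi F+o(1)$ for the claimed $A\ge1$.

*Proper learner.* Let $\pi'$ minimize $F$ over $\Pi$. Lemma 4.2 gives $L(\pi')\le F(\pi')$, so $L(\hat\pi)\le F(\pi')+o(1)$.

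Fix a prompt and let $S=S_{\hat\pi,\pi'}$. The vector $v-v'$ equals $\delta(\pi'-\hat\pi)$ plus a constant, so $S$ holds its $m$ largest coordinates. By Lemma 4.1 and (4.1), every $i\notin S$ satisfies

$$
v_i-v_i'\le\min_{j\in S}(v_j-v_j')\le\frac{a+f'}{\mu(m/n)} .
$$

Bounding the maxima inside and outside $S$ separately gives

$$
f\le\Big(1+\frac m{d^2}\Big)b_S+f'+\frac{a+f'}{\mu(m/n)} .
$$

Taking expectations yields the factor $2+m/d^2+2/\mu(m/n)$. Recall that $d\ge G/2$. If $H\le1$, then $m=n$ and the factor is at most $8$. If $H>1$, then $m=\lceil\alpha_0n\rceil\le n$, and (3.1) bounds the factor by $2+(4\Phi+1)+2\Phi$.

*Unrestricted learner.* Fix a cell. Let $\zeta'$ minimize $\mathbb Ef$ among the values of $\Pi$ there, with minimum $F'$. As before, $L:=L(\zeta)\le F'+o(1)$, and $\ell=L+o(1)$.

The vector $v-v'$ does not depend on $r$, so $S=\{i:v_i-v_i'>\theta_i\}$ is fixed on the cell. Taking expectations in (4.1),

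$$
\frac{|S|\,\ell}{d\sqrt n}=\sum_{i\in S}\sigma_i\theta_i\le L+F'\le2F'+o(1).
$$

Extend $f$ to all $z\in\mathbb R^n$ by taking $u=r-z$. Outside $S$ we have $v_i-\theta_i\le f'$. Therefore, at $z=\delta\zeta+\theta$,

$$
\begin{aligned}
\mathbb Ef(z)&=\mathbb E\max_i(v_i-\theta_i)+\langle\sigma,\theta\rangle\\
&\le\Big(1+\frac{|S|}{d^2}\Big)L+F'+\frac{\sqrt n}d\,\ell
\le\Big(2+\frac{3\sqrt n}d\Big)F'+o(1).
\end{aligned}
$$

After truncation, each changed coordinate satisfies $u_i\le-\min_jz_j$. A coordinate minimizing $z$ satisfies $u_i\ge-\min_jz_j$. Truncation therefore preserves $\max_iu_i$, and it does not decrease $\langle\sigma,u\rangle$. So it does not increase $f$.

Adding a constant to $z$ leaves $f$ unchanged. The final vector has oscillation at most $1$ and mean $\delta/n\ge1$, so it is nonnegative. Finally, $3\sqrt n/d\le6\sqrt H$. ∎

## Appendix C: Proofs of Lower Bounds

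Call finitely supported laws on vectors *$G$-indistinguishable* if their marginals agree on every set of at most $G$ coordinates. Write $\operatorname{ex}_P(\zeta)=\mathbb E_{r\sim P}\operatorname{ex}(\zeta;r)$. When $r$ is a coordinatewise function of a binary vector $Z$, we use the same symbol for the laws of $Z$ and $r$.

**Lemma C.1 (Reduction).**

*(a) Let $P_1,\dots,P_J$ be $G$-indistinguishable, $\zeta^1,\dots,\zeta^J\in\Delta_n$, and $c_j\ge0$. If $(A,0)$ is attainable by unrestricted learners, then*

$$
\min_\zeta\sum_jc_j\operatorname{ex}_{P_j}(\zeta)\le A\sum_jc_j\operatorname{ex}_{P_j}(\zeta^j).
$$

*(b) Let $P,Q$ be $G$-indistinguishable and $\zeta,\zeta'\in\Delta_n$. Put*

$$
\eta_1=\tfrac12[\operatorname{ex}_P(\zeta)+\operatorname{ex}_Q(\zeta')],\qquad \eta_2=\tfrac12[\operatorname{ex}_P(\zeta')+\operatorname{ex}_Q(\zeta)].
$$

*If $(A,B)$ is properly attainable, then $(\eta_1+\eta_2)/2\le A\eta_1+B$.*

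*Proof.* (a) Fix $\epsilon$ and a corresponding learner with $N$ rounds. Take $M$ equally likely prompts, and let $\Pi$ consist of the constant policies $\zeta^j$. In world $j$, draw the vectors $\hat r(x)$ independently from $P_j$. Let $X$ be an independent test prompt. Averaging the guarantee over the rewards gives

$$
\mathbb E\operatorname{ex}(\hat\pi(X);\hat r(X))\le A\operatorname{ex}_{P_j}(\zeta^j)+\epsilon .
$$

Condition on $X$ and the $N$ training prompts being distinct. This changes the left side by an amount that vanishes as $M\to\infty$.

The probability of a transcript is now a product of factors that do not depend on $j$ and, for each round, a marginal probability of $P_j$ on at most $G$ coordinates. So $\hat\pi(X)$ has the same law in every world. It is also independent of $\hat r(X)$. Multiply by $c_j$ and sum. Then let $M\to\infty$ and $\epsilon\to0$.

(b) Split the prompts into two halves. World 1 uses $(P,Q)$ on the halves, and world 2 uses $(Q,P)$. Let $\Pi$ consist of $(\zeta,\zeta')$ and $(\zeta',\zeta)$. In world $j$, policy $j$ has expected excess $\eta_1$ and the other has $\eta_2$. As in (a), on distinct prompts the returned index has the same law in both worlds, and the test reward is a fresh draw. The learner's excess, averaged over the worlds, therefore tends to $(\eta_1+\eta_2)/2$. ∎

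**Lemma C.2 (Hidden block).** *Let $I_1,\dots,I_J$ be disjoint blocks of size $m$, and let $\rho=4G^2/(m+4G^2)$. There are $G$-indistinguishable laws $P_0,\dots,P_J$ for a binary vector $Z$ supported on the blocks, with the following properties.*

- *Under $P_0$, a mixture component of weight $1-\rho$ has $Z=0$.*
- *Under $P_j$ for $j\ge1$, a component of weight $1-\rho$ makes $Z$ a uniformly random unit vector in $I_j$.*

*Proof.* Let $s_l=(1-\cos(l\pi/G))/2$ for $0\le l\le G$. Differentiating the Lagrange interpolation formula gives $q'(0)=\sum_l\omega_lq(s_l)$ whenever $\deg q\le G$, where

$$
\omega_0=-\sum_{k\ge1}\frac1{s_k},\qquad \omega_l=\frac1{s_l}\prod_{k\ne0,l}\frac{s_k}{s_k-s_l}\quad(l\ge1).
$$

Thus $\omega_l$ has sign $(-1)^{l-1}$. Taking $q(s)=-T_G(1-2s)$ gives $\sum_l|\omega_l|=2G^2$.

Put $D=m+4G^2$. Under $P_0$, set $Z=0$ with probability $m/D$, and enter branch $l$ with probability $2|\omega_l|/D$. In branch $l$, switch each block on independently with probability $1/2$. Coordinates of blocks that are on are independent Bernoulli$(s_l)$ variables. All other coordinates are zero.

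To obtain $P_j$, make two changes. Replace the first component by a uniform unit vector in $I_j$. In branch $l$, switch $I_j$ on exactly when $\omega_l<0$.

We compare the moments $\mathbb E\prod_{i\in U}Z_i$ for $1\le|U|\le G$. They agree if $U$ misses $I_j$. Otherwise, suppose $U$ meets $c$ other blocks. Since $2|\omega_l|(\mathbf 1\{\omega_l<0\}-\frac12)=-\omega_l$, the moment under $P_j$ minus the moment under $P_0$ is

$$
\frac1D\Big[\mathbf 1\{|U|=1\}-2^{-c}\sum_l\omega_ls_l^{|U|}\Big].
$$

The sum equals $\mathbf 1\{|U|=1\}$, and $c=0$ when $|U|=1$. So the difference is zero. These moments determine the marginals of a binary vector. ∎

**Proof of the lower bounds in Theorem 3.1.**

*Both factors are at least one.* By Lemma 4.1, every $\sigma_i(r)$ is positive, so $\operatorname{ex}(\zeta;r)=0$ only if $u$ is constant. If $P$ is uniform on $\{0,e_1\}$, then $\min_\zeta\operatorname{ex}_P(\zeta)>0$. Apply Lemma C.1(a) with $J=1$ and a minimizer.

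*Unrestricted learners.* We may assume $H\ge16$. Let $m=\lceil2G\sqrt n\rceil\le3G\sqrt n\le n$ and $J=\lfloor n/m\rfloor$. The blocks cover a set $I$ of at least $n/2$ responses. Apply Lemma C.2, where $\rho\le2/\sqrt H\le1/2$, and set $r=Z/2$. Then $\frac1{2n}\le\sigma_i(r)\le\frac3{2n}$.

Let $\zeta^j=\zeta^\star(\mathbf 1_{I_j}/2)$. Its uncovered rewards equal $(Z-\mathbf 1_{I_j})/2$ plus a constant. Its excess is always at most $1$, and it is at most $3m/(4n)$ when $Z$ is supported in $I_j$. Hence

$$
\operatorname{ex}_{P_j}(\zeta^j)\le\frac{3m}{4n}+\rho\le\frac5{\sqrt H}.
$$

Now take any $\zeta$. Put $y_i=\delta(\zeta_i-1/n)$ and $b=\max_i(-y_i)\ge0$. For $r=e_i/2$, Lemma 4.1 gives

$$
\operatorname{ex}(\zeta;r)\ge\tfrac12\big(\max_ku_k-\bar u\big)\ge\tfrac12\Big(\max\{\tfrac12-y_i,\,b\}-\tfrac1{2n}\Big).
$$

Since $\sum_iy_i=0$ and $|I|\ge n/2$, the average of $y_i$ over $I$ is at most $b$. The average of the right side over $i\in I$ is therefore at least

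$$
\tfrac12\Big(\max\{\tfrac12-b,\,b\}-\tfrac1{2n}\Big)\ge\tfrac1{10},
$$

using $n\ge16$. Thus $\frac1J\sum_j\operatorname{ex}_{P_j}(\zeta)\ge(1-\rho)/10\ge1/20$. Lemma C.1(a) gives $A_{\rm any}\ge\sqrt H/100$.

*Proper learners.* We may assume $\Phi\ge16$, so $H\ge64$. Take one block $I$ of size $m=\lfloor\Phi G^2\rfloor$, and let $\alpha=m/n\le\alpha_0\le1/4$. Lemma C.2 gives $P=P_1$ and $Q=P_0$ with $\rho\le8/\Phi\le1/2$.

Set $r_i(Z)=1-\alpha+\alpha Z_i$ on $I$ and $r_i(Z)=0$ elsewhere. Then $\bar r\le\alpha$, so $n\sigma_i(r)\le\gamma+2\alpha$ on $I$. By (3.1),

$$
\sum_{i\in I}\sigma_i(r)\le3\mu(\alpha)\le3/\Phi .
$$

Let $\zeta=\zeta^\star(r(\mathbf 1_I))$ and $\zeta'=\zeta^\star(r(0))$. Up to constants, their uncovered rewards are $\alpha(Z-\mathbf 1_I)$ and $\alpha Z$. Therefore

$$
\operatorname{ex}(\zeta;r)\le3\alpha/\Phi,\qquad \operatorname{ex}(\zeta';r)=\alpha\big(\mathbf 1\{Z\ne0\}-\langle\sigma(r),Z\rangle\big).
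$$

It follows that $\operatorname{ex}_Q(\zeta')\le8\alpha/\Phi$ and $\operatorname{ex}_P(\zeta')\ge(1-\rho)\alpha(1-2/n)\ge\alpha/4$. In Lemma C.1(b), $\eta_1\le11\alpha/(2\Phi)$ and $\eta_2\ge\alpha/8$. Hence $A_{\rm prop}\ge\Phi/88$. ∎

**Lemma C.3 (Hidden water level).** *Let $k\ge1$ and $m\ge k+G$ be integers. There are $G$-indistinguishable laws $P,Q$ on $\{0,1\}^m$ and $p>0$ with the following properties.*

- *Under $P$, the vector $Z$ always has at least $k$ ones.*
- *Under $Q$, it is zero with probability $p$ and otherwise has at least $k$ ones.*

*If $m\ge4kG^2$, one may take $p\ge2/3$.*

*Proof.* Interpolation gives coefficients with $q(0)=\sum_{t=k}^mc_tq(t)$ whenever $\deg q\le G$. In particular $\sum_tc_t=1$. Put $p=2/(1+\|c\|_1)$.

Let the number of ones equal $t$ with probability $p(c_t)_+$ under $P$ and $p(-c_t)_+$ under $Q$. Give the remaining mass $p$ of $Q$ to zero. Place the ones uniformly at random. Conditional on their number $t$, a product of $l$ distinct coordinates has mean $\binom tl/\binom ml$, a polynomial of degree $l$ in $t$. So the laws are $G$-indistinguishable.

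Suppose $m\ge4kG^2$. Let $\deg q\le G$ with $|q|\le1$ on $\{k,\dots,m\}$, and let $R=\max_{[0,m]}|q|$. Markov's inequality gives $|q'|\le2G^2R/m$ on $[0,m]$. Every point of this interval is within $k$ of $\{k,\dots,m\}$, so $R\le1+R/2$. Hence $|q(0)|\le2$. By linear programming duality, $c$ can be chosen with $\|c\|_1\le2$. ∎

**Proof of Theorem 3.2.** Choose an integer $k$ with $\max\{\delta,2\}<k\le n-G-2$. Put $g=\min\{1,\delta/2\}$ and $h=g-\delta/k>0$. Take $P,Q$ from Lemma C.3 with $m=n-2$. For a gap $0\le\kappa\le\delta/k$, set

$$
r=(g,\ g-\kappa,\ hZ_1,\dots,hZ_{n-2}),\qquad t(Z)=h\mathbf 1\{Z\ne0\}.
$$

For $t\in\{0,h\}$, let $\zeta^t$ put mass $(g-\kappa-t)/\delta\in[0,\frac12]$ on response 2 and the rest on response 1. Then $u_1\le0$ and $u_2=t$, so

$$
\Psi(\zeta^t;r)=\delta-g+\max\{t,t(Z)\}+\frac\kappa\delta(g-\kappa-t). \tag{C.1}
$$

Under either law, at least $k$ of the last $n-2$ responses have reward $t=t(Z)$. For $s\in[0,1]$, let $\sigma$ put mass $s$ on response 2 and mass $(1-s)/k$ on each of $k$ such responses. Then $r_i+\delta\sigma_i\le g$ for all $i\ne2$. By (B.1), every $\zeta$ satisfies

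$$
\begin{aligned}
\Psi(\zeta;r)&\ge\delta+t+s(g-\kappa-t)-g+(\kappa-\delta s)\zeta_2\\
&=\Psi(\zeta^t;r)+(\kappa-\delta s)(\zeta_2-\zeta_2^t).
\end{aligned}\tag{C.2}
$$

Taking $s=\kappa/\delta$ shows that $\zeta^{t(Z)}$ is optimal. By (C.1),

$$
\operatorname{ex}_P(\zeta^h)=0,\qquad \operatorname{ex}_Q(\zeta^0)\le\kappa h/\delta .
$$

*Part 1.* Let $\kappa>0$. For any $\zeta$, put $y=\delta(\zeta_2-\zeta_2^h)$. Apply (C.2) with $s=0$ when $Z\ne0$, and with $s=1$ when $Z=0$. Since excess regret is nonnegative and $\kappa/\delta\le1/2$,

$$
\operatorname{ex}_P(\zeta)\ge\frac\kappa\delta\,y_+,\qquad \operatorname{ex}_Q(\zeta)\ge\frac p2(h-y)_+ .
$$

Hence $\frac{p\delta}{2\kappa}\operatorname{ex}_P(\zeta)+\operatorname{ex}_Q(\zeta)\ge ph/2$ for every $\zeta$. Lemma C.1(a) gives $A_{\rm any}\ge p\delta/(2\kappa)$. Let $\kappa\to0$, and note that $A_{\rm prop}\ge A_{\rm any}$.

*Part 2.* Let $\kappa=0$ and apply Lemma C.1(b) with $\zeta=\zeta^h$ and $\zeta'=\zeta^0$. Then $\eta_1=0$ and $\eta_2=ph/2$, so $B\ge ph/4$. In each world, one of the two policies is optimal on every prompt.

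If $n\ge8(\delta+2)G^2+2$, take $k=2\lceil\max\{\delta,2\}\rceil\le2(\delta+2)$. Then $n-2\ge4kG^2$, so $p\ge2/3$. Also $h\ge g/2$. Thus $B\ge g/12=\min\{\delta,2\}/24$. ∎

## Appendix D: Proofs for Additive Guarantees and DRO Comparison

**Proof of Proposition 4.3.** Let $q$ attain $\varepsilon=\operatorname{err}_G(n)$, and let $N_s=\#\{i:u_i>s\}$. If $[s_0,s_1]$ contains $\max_iu_i$, then

$$
\max_iu_i=s_0+\int_{s_0}^{s_1}\mathbf 1\{N_s>0\}\,ds .
$$

Replacing the indicator by $q(N_s)$ gives a $G$-local surrogate for $\Psi$. The learner minimizes its estimated mean.

With $s_0=-\delta\min_i\zeta_i$ and $s_1=s_0+1$, the surrogate errs by at most $\varepsilon$. So $B_{\rm prop}\le2\varepsilon$. With the fixed interval $[-\delta,1]$, the errors for two policies differ by at most

$$
2\varepsilon\int\mathbf 1\{N_s\ne N_s'\}\,ds\le2\varepsilon\|u-u'\|_1\le4\delta\varepsilon .
$$

So $B_{\rm prop}\le4\delta\varepsilon$ as well.

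For the lower bound, assume $\varepsilon'=\operatorname{err}_G(n-2)>0$. Duality gives a vector $c$ on $\{0,\dots,n-2\}$ that annihilates polynomials of degree at most $G$, with $\|c\|_1=1$ and $c_0=\varepsilon'$. Let $Q$ and $P$ be the exchangeable binary laws whose numbers of ones have distributions $2c_+$ and $2(-c)_+$. They are $G$-indistinguishable, with $Q(Z=0)=2\varepsilon'$ and $P(Z=0)=0$.

Take $g=\min\{1,\delta/2\}$, $r=(g,g,gZ)$, $\zeta=e_1$ and $\zeta'=(e_1+e_2)/2$. Then $\Psi(\zeta;r)-\Psi(\zeta';r)=g\mathbf 1\{Z=0\}$. Lemma C.1(b) gives $B_{\rm prop}\ge(\eta_2-\eta_1)/2=g\varepsilon'/2$. ∎

**Proof of Proposition 4.4.** Up to a known factor, $\sum_ie^{u_i/\tau}$ is a convex combination $W\in[1,e^{1/\tau}]$ of the numbers $e^{r_i/\tau}$, with known weights. Write $W=(1-2\lambda t+\lambda^2)/(1-\lambda)^2$ with $t\in[-1,1]$. Then

$$
\log W=-2\log(1-\lambda)-2\sum_{l\ge1}\frac{\lambda^l}lT_l(t).
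$$

Truncation at degree $G$ is $G$-local and errs by at most $2\Sigma(G)$. Minimizing the resulting surrogate loses at most $4\tau\Sigma(G)$.

For the lower bound, let $E_G$ be the best uniform error for $\log W$ by polynomials of degree $G$. The de la Vallée Poussin operator has norm at most $3$. It multiplies Chebyshev coefficients by numbers in $[0,1]$, equal to one up to degree $G$ and zero from degree $2G$. Evaluating its remainder at $t=1$ gives $4E_G\ge2\Sigma(2G)$.

By duality, there are two finitely supported laws for $s\in[0,1]$ with the same first $G$ moments, such that the mean of $\log(1+s(e^{1/\tau}-1))$ under the first exceeds that under the second by $2E_G\ge\Sigma(2G)$. Given $s$, let $r_1,\dots,r_{n-1}$ be independent Bernoulli$(s)$ variables, and let $r_n=0$. This defines $G$-indistinguishable laws $P,Q$.

Let $\zeta$ be uniform on the first $n-1$ responses and let $\zeta'=e_n$. As $\delta\to\infty$, the smoothed objective at $\zeta'$ minus that at $\zeta$ tends to

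$$
\tau\log\sum_{i<n}e^{r_i/\tau}+\frac1{n-1}\sum_{i<n}r_i .
$$

The second term has the same mean under $P$ and $Q$. Now let $n\to\infty$. The law of large numbers gives $\eta_2-\eta_1\to\tau E_G\ge\tau\Sigma(2G)/2$. The proof of Lemma C.1(b) applies to any bounded loss, so $B_\tau(G)\ge\tau\Sigma(2G)/4$. ∎

**Proof of Proposition 5.1.** Both objectives depend on $\hat r$ only through the means $\mathbb E_x\langle\pi(x),\hat r(x)\rangle$ for $\pi\in\Pi$. Score one uniformly random response $i$ per prompt. Then $n\pi_i(x)\hat r_i(x)\in[0,n]$ is an unbiased estimate of the mean for $\pi$. By Hoeffding's inequality and a union bound, the largest estimation error has expectation $O(n\sqrt{\log(2|\Pi|)/N})$. The plug-in optimizer loses at most four times that error. ∎
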